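\documentclass[10pt,conference]{IEEEtran}
\usepackage{amssymb,amsmath,theorem}
\theorembodyfont{\normalfont\slshape}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}{\par\noindent\emph{Proof\/}: }{\hfill$\blacksquare$\par\medskip}
\def\Z{{\mathbb Z}}
\def\N{{\mathbb N}}
\def\x{{\mathbf x}}
\def\cB{{\mathcal B}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cU{{\mathcal U}}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\def\rc{\operatorname{rc}}

\begin{document}
\title{The Periods of a Periodic-Finite-Type Shift\\ and the Complexity of Finding Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A periodic-finite-type shift (PFT) can be described with many different periods, and the size of the Manada--Kashyap formula for its zeta function grows exponentially with the period chosen. We determine which periods are available, without assuming irreducibility. Let $N$ be the least common multiple of the periods of the irreducible components of any presentation of a sofic shift. Then the shift is a PFT with period $T$ if and only if it is one with period $\gcd(T,N)$. The sets of periods of PFT's are exactly the non-empty finite unions of sets $d\N$. With the alphabet as part of the input, it is NEXPTIME-complete to decide whether a labeled graph presents a PFT, and also to decide whether a PFT given by its forbidden words has a smaller period. For each fixed $T$, deciding whether a labeled graph presents a PFT with period $T$ is PSPACE-complete.
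\end{abstract}

\section{Introduction}

The constraints used in data storage are usually modeled by sofic shifts, the simplest of which are the shifts of finite type (SFT's). Moision and Siegel \cite{MS} introduced the intermediate class of \emph{periodic-finite-type shifts} (PFT's), in which the set of words forbidden at a position depends on that position modulo a period $T$.

The period belongs to the description rather than to the shift, and the choice matters. Manada and Kashyap \cite{MKz} expressed the zeta function of a PFT as a product of determinants indexed by the conjugacy classes of non-zero binary words of length $T$, of which there are about $2^T/T$. Before using such a formula, one would like to know whether $T$ can be lowered. Someone who has only a labeled graph must first find out whether any $T$ will do.

Earlier work deals with irreducible shifts. B\'eal, Crochemore, Moision and Siegel \cite{BCMS} decide in quadratic time, from its Shannon cover, whether an irreducible sofic shift is a PFT. Manada and Kashyap \cite{MKp} proved that the least period of an irreducible PFT divides its graphical period. A list of periodically forbidden words need not define an irreducible shift, however, and we know of no corresponding results in general. For SFT's, Cai and Frongillo \cite{CF} showed that recognition from a deterministic presentation is polynomial when the presentation is irreducible, and PSPACE-complete in general.

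In this paper, we give a finite criterion for $T$ to be a period of an arbitrary sofic shift (Theorem~\ref{criterion}). It shows that only $\gcd(T,N)$ matters, where $N$ is the least common multiple of the periods of the components of any presentation. For irreducible presentations, this reduction should be credited to \cite{BCMS,MKp}. We deduce exactly which sets of periods occur, and how large the least period can be for a given number of states. For instance, a shift can have periods $2$ and $3$ without being an SFT.

We then find the exact complexity of the problem (Theorem~\ref{main}). Recognizing a PFT from a presentation is NEXPTIME-complete. So is deciding whether the period of a given description can be lowered, even when no forbidden word is longer than two letters. Thus these problems have no polynomial-time algorithm, unconditionally. The hard instances are reducible, and their alphabets and periods are unbounded. For a fixed period, recognition is PSPACE-complete, as it is for SFT's.

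Section~\ref{basic} fixes notation, Section~\ref{periods} describes the set of periods, and Section~\ref{complexity} treats complexity.

\section{Basic Background}\label{basic}

We follow \cite{LM}, and write $\N=\{1,2,\ldots\}$. For a bi-infinite sequence $\x$ over an alphabet $\Sigma$, put $x_{[a,b)}=x_a\ldots x_{b-1}$, and write $w\prec_i\x$ if $w=x_{[i,i+|w|)}$. The shift map is $\sigma$, and $\cB(\cX)$ is the set of subwords of sequences in $\cX$. Shifts are assumed non-empty, since the empty shift has every period.

Let $\cF=(\cF^{(0)},\ldots,\cF^{(T-1)})$ be a list of finite sets of words, each word having length at most $\ell\ge1$. Let $\cY$ consist of the $\x$ for which $f\prec_i\x$ implies $f\notin\cF^{(i\bmod T)}$. The PFT described by $\cF$ is
$$\cX_{\{\cF,T\}}=\bigcup_{j=0}^{T-1}\sigma^j(\cY).$$
We call $T$ a \emph{period} of a shift $\cX$ if $\cX=\cX_{\{\cF,T\}}$ for some $\cF$, and denote the set of periods by $\Pi(\cX)$. A multiple of a period is a period, and $1\in\Pi(\cX)$ iff $\cX$ is an SFT.

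Given a description, a word $w$ is \emph{legal at} $j$ if $w\prec_j\mathbf y$ for some $\mathbf y\in\cY$. This depends only on $j\bmod T$, and $w\in\cB(\cX)$ iff $w$ is legal at some $j$. Splicing two sequences of $\cY$ gives the following rule, which we call \emph{gluing}.

\begin{remark}
If $|v|\ge\ell$, $uv$ is legal at $j$, and $vw$ is legal at $j+|u|$, then $uvw$ is legal at $j$.
\end{remark}

A \emph{presentation} of $\cX$ is a labeled directed graph $\cG$ whose bi-infinite paths generate $\cX$. We assume that every state lies on such a path. Throughout, $Q$ is the set of states and $r=|Q|$. A \emph{cycle} is a closed path of positive length, and a state on a cycle is \emph{recurrent}. The recurrent states fall into strongly connected \emph{components}. The period of a component is the gcd of its cycle lengths, and $N=N(\cG)$ is the least common multiple of these periods. Every large multiple of $N$ is the length of a cycle at any given recurrent state, which implies the following.

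\begin{remark}\label{cycles}
If $q$ is recurrent and $\gcd(T,N)$ divides $n$, then there are arbitrarily long cycles at $q$ of length congruent to $n$ modulo $T$.
\end{remark}

For a word $w$, let $[w]$ be the Boolean $Q\times Q$ matrix with a $1$ in entry $(q,q')$ iff $w$ labels a path from $q$ to $q'$. Thus $[uv]=[u][v]$. Let $E$ be the set of idempotent matrices $[w]$ with $w$ non-empty. These matrices act on the right on subsets $U\subseteq Q$, and we abbreviate $U[w]$ to $Uw$. The \emph{follower set} of $U$ is $F(U)=\{w:Uw\ne\emptyset\}$. In particular, $F(Q)=\cB(\cX)$.

\section{The Periods of a PFT}\label{periods}

Fix a presentation $\cG$ of $\cX$. In the first two lemmas, we suppose that $\cX=\cX_{\{\cF,T\}}$ and put $d=\gcd(T,N)$. These lemmas let us work modulo $d$ instead of modulo $T$.

\begin{lemma}\label{delete}
Suppose that $|v|\ge\ell$, $|y|\ge r$, and $d$ divides $|vy|$. If $uvyvw\in\cB(\cX)$, then $uvw\in\cB(\cX)$.
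\end{lemma}
\begin{pf}
On a path labeled $uvyvw$, the part labeled $y$ visits a recurrent state. By Remark~\ref{cycles}, we can insert a cycle there to obtain $uvy'vw\in\cB(\cX)$ with $T$ dividing $|vy'|$. This word is legal at some $j$. Then $uv$ is legal at $j$ and $vw$ is legal at $j+|u|$, so we may glue them.
\end{pf}

For recurrent $q$, call $(q,j)$ an \emph{anchor} if every path that starts at $q$ and stays in its component has a label that is legal at $j$.

\begin{lemma}\label{anchor}
Let $q$ be recurrent.

(a) If $(q,j)$ is an anchor and $w$ labels a path from $q$ to a state $q'$ in the same component, then $(q',j+|w|)$ is an anchor.

(b) Whether $(q,j)$ is an anchor depends only on $j\bmod d$.

(c) Some cycle at $q$ has a label $\rho_q$, of length divisible by $T$, such that $(q,j)$ is an anchor whenever $\rho_q$ is legal at $j$. In particular, $(q,j)$ is an anchor for some $j$.
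\end{lemma}
\begin{pf}
Part (a) is immediate, and (b) follows from (a) and Remark~\ref{cycles}. For (c), consider each $j\in\Z_T$ such that $(q,j)$ is not an anchor. Choose a path witnessing this, extend it to a cycle at $q$, and traverse that cycle $T$ times. Concatenate the resulting cycles; if there are none, traverse any cycle at $q$ exactly $T$ times. When $\rho_q$ is placed at $j$, all its blocks start at positions congruent to $j$ modulo $T$. So $\rho_q$ is not legal at any of the chosen $j$.
\end{pf}

We next define a finite object, depending only on $\cG$ and an integer $d\ge1$, that stands in for a forbidden list. Its data are
\begin{itemize}
\item a set $A$ of pairs $(q,i)$, with $q$ recurrent and $i\in\Z_d$;
\item for each $(e,i)\in E\times\Z_d$, a family $\Lambda(e,i)$ of non-empty subsets of $Q$, closed under taking supersets.
\end{itemize}
Informally, $\Lambda(e,i)$ records the pasts that are allowed when $e$ is read at phase $i$. Write $(e,i)\xrightarrow{w}(f,j)$ if $j=i+|w|$ in $\Z_d$ and
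$$Ue[w]f\in\Lambda(f,j)\quad\text{for all }U\in\Lambda(e,i).$$

A \emph{chain} is a sequence of triples $(w_t,q_t,e_t)$, $0\le t\le k$, with $e_t\in E$ and $(e_t)_{q_tq_t}=1$. We require that $w_0$ label a path ending at $q_0$, and that $w_t$ label a path from $q_{t-1}$ to $q_t$ for $t\ge1$. Empty words are allowed. The chain is \emph{accepted at} $i\in\Z_d$ if, with $i_t=i+|w_0\ldots w_t|$, we have
\begin{gather*}
(q_t,i_t)\in A\ \ (0\le t\le k),\qquad Q[w_0]e_0\in\Lambda(e_0,i_0),\\
(e_{t-1},i_{t-1})\xrightarrow{w_t}(e_t,i_t)\ \ (1\le t\le k).
\end{gather*}
We call $(A,\Lambda)$ a \emph{$d$-certificate} if two conditions hold.
\begin{itemize}
\item[(C1)] If $(q,i)\in A$ and $w$ labels a path from $q$ to $q'$ in the same component, then $(q',i+|w|)\in A$. Moreover, $(e,i)\xrightarrow{w}(f,i+|w|)$ for all $e,f\in E$ with $e_{qq}=f_{q'q'}=1$.
\item[(C2)] Every chain with at most $2r$ terms is accepted at some $i$.
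\end{itemize}

\begin{lemma}\label{chains}
In a $d$-certificate, every chain is accepted at some $i$.
\end{lemma}
\begin{pf}
A path never returns to a component that it has left. So the terms of a chain form at most $r$ runs, each with its states in one component. Keep only the first and last terms of each run. If their indices are $t<t'$, replace $w_{t'}$ by $w_{t+1}\ldots w_{t'}$. By (C2), the shortened chain is accepted at some $i$. This gives all the conditions on the original chain that belong to the first term of a run. The others follow from (C1), by induction along each run.
\end{pf}

The next two propositions pass from descriptions to certificates and back.

\begin{proposition}\label{necessary}
If $T\in\Pi(\cX)$, then $\cG$ has a $d$-certificate for $d=\gcd(T,N)$.
\end{proposition}
\begin{pf}
Fix a description with period $T$. For each $e\in E$, choose a word $\hat e$ with $[\hat e]=e$, of length at least $\max(\ell,r)$ and divisible by $T$. This is possible by taking powers. Let $A$ be the set of anchors, read modulo $d$. Put $U\in\Lambda(e,i)$ if there are a word $u$ and an integer $j\equiv i\pmod d$ such that
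\begin{equation}\label{lambda}
u\hat e\text{ is legal at }j-|u|,\quad\text{and}\quad F(Qu\hat e)\subseteq F(U).
\end{equation}
Such a $U$ is non-empty, because $F(Qu\hat e)$ contains the empty word. Its supersets also satisfy (\ref{lambda}).

\emph{Claim.} If $(q,j)$ is an anchor, $e_{qq}=1$, and $\hat ew\hat f$ is legal at $j$, then $(e,j)\xrightarrow{w}(f,j+|w|)$.

To see this, let $U\in\Lambda(e,j)$ be witnessed by $u$ and $j'\equiv j\pmod d$. By Remark~\ref{cycles}, some cycle at $q$ has a label $y$ with $|y|\ge r$ and $|y|\equiv j-j'\pmod T$. Since $(q,j')$ is an anchor, $\hat ey\hat e$ is legal at $j'$. Gluing twice shows that $u\hat ey\hat ew\hat f$ is legal at $j'-|u|$. Here $\hat f$ starts at a position congruent to $j+|w|$ modulo $T$. By Lemma~\ref{delete}, the identity $e^2=e$, and (\ref{lambda}),
$$F(Qu\hat ey\hat ew\hat f)\subseteq F(Qu\hat ew\hat f)\subseteq F(Ue[w]f).$$
Hence $Ue[w]f\in\Lambda(f,j+|w|)$, and the claim holds.

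In the situation of (C1), $\hat ew\hat f$ labels a path from $q$ inside its component. So (C1) follows from Lemma~\ref{anchor}(a) and the claim. For (C2), given a chain, the word
$$w_0\,\hat e_0\rho_{q_0}\hat e_0\,w_1\,\hat e_1\rho_{q_1}\hat e_1\ldots w_k\,\hat e_k\rho_{q_k}\hat e_k$$
labels a path, and so is legal at some $i$. The blocks $\hat e_t$ and $\rho_{q_t}$ then start at positions congruent to $i+|w_0\ldots w_t|$ modulo $T$. Lemma~\ref{anchor}(c) gives $(q_t,i_t)\in A$. The prefix $w_0\hat e_0$ gives $Q[w_0]e_0\in\Lambda(e_0,i_0)$. The claim, applied to the subwords $\hat e_{t-1}w_t\hat e_t$, gives the arrows.
\end{pf}

For the converse, we insert idempotents into a sequence by a local rule. This device comes from the proof of Tilson's delay theorem \cite{Til}.

\begin{proposition}\label{sufficient}
If $\cG$ has a $d$-certificate, then $\cX$ has a description with period $d$ whose forbidden words have length $2^{r^2}+1$.
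\end{proposition}
\begin{pf}
Let $K=2^{r^2}$. Among the $K+1$ prefixes of a word $u\in\Sigma^K$, two have the same matrix, say $[u']=[u'y]$ with $y$ non-empty. Then $[u']e=[u']$ for an idempotent power $e$ of $[y]$. Let $\pi(u)$ be the shortest prefix of $u$ satisfying $[\pi(u)]e=[\pi(u)]$ for some $e\in E$, and fix such an $e=e(u)$. Note that $|\pi(u)|<K$.

For $\x\in\Sigma^\Z$ and $t\in\Z$, put
$$e_t=e(x_{[t,t+K)}),\qquad c_t=t+|\pi(x_{[t,t+K)})|.$$
Then
\begin{equation}\label{absorb}
[x_{[a,c_t)}]\,e_t=[x_{[a,c_t)}]\qquad\text{for all }a\le t.
\end{equation}
Taking $a=t-1$ and using the minimality of $\pi$, we get $c_{t-1}\le c_t$. Put $w_t=x_{[c_{t-1},c_t)}$. Let $\cY'$ be the set of $\x$ that satisfy, for every $t$,
\begin{gather}
Qx_{[t,c_t)}\in\Lambda(e_t,c_t),\label{r1}\\
(e_t,c_t)\xrightarrow{w_{t+1}}(e_{t+1},c_{t+1}).\label{r2}
\end{gather}
These conditions depend only on $x_{[t,t+K+1)}$ and $t\bmod d$. Thus $\cY'$ is defined by a list of the required kind, and it remains to show that $\cX=\bigcup_j\sigma^j(\cY')$.

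Suppose that (\ref{r1}) holds at $t=a$, and that (\ref{r2}) holds for $a\le t<b$. By (\ref{absorb}) and induction,
\begin{equation}\label{propagate}
Qx_{[a,c_t)}\in\Lambda(e_t,c_t)\qquad\text{for }a\le t\le b.
\end{equation}
The sets in (\ref{propagate}) are non-empty, so $x_{[a,c_b)}\in\cB(\cX)$. This proves $\cY'\subseteq\cX$. Also, $Qx_{[t,c_t)}\supseteq Qx_{[a,c_t)}$, so (\ref{r1}) holds throughout $a\le t\le b$.

Conversely, let $\x\in\cX$ and $a<b$. By (\ref{absorb}),
$$[x_{[a,c_a)}]e_a[w_{a+1}]e_{a+1}\cdots[w_b]e_b=[x_{[a,c_b)}]\ne0.$$
If $e$ is idempotent and $e_{pp'}=1$, then some $q$ satisfies $e_{pq}=e_{qq}=e_{qp'}=1$: write $e=e^{r+1}$ and find a repeated state. Choose words $\hat e_t$ with $[\hat e_t]=e_t$ and with length divisible by $d$. We obtain states $q_t$ for which
$$(x_{[a,c_a)}\hat e_a,\,q_a,\,e_a),\quad(\hat e_{t-1}w_t\hat e_t,\,q_t,\,e_t)\ \ (a<t\le b)$$
is a chain. By Lemma~\ref{chains}, it is accepted at some $i$. The extra factors $\hat e_t$ affect neither the phases nor the arrows. Hence (\ref{r1}) holds at $t=a$, and (\ref{r2}) holds for $a\le t<b$, once $\delta=i-a$ is added to every phase. By the previous paragraph, (\ref{r1}) then holds for all $a\le t\le b$, with the same change of phases. A single $\delta\in\Z_d$ serves for infinitely many intervals $[a,b]=[-n,n]$, and for this $\delta$ we have $\sigma^{-\delta}(\x)\in\cY'$.
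\end{pf}

Since multiples of periods are periods, the two propositions give our criterion.

\begin{theorem}\label{criterion}
Let $\cG$ be any presentation of a sofic shift $\cX$, let $T\ge1$, and put $d=\gcd(T,N(\cG))$. The following are equivalent:
\begin{itemize}
\item[(i)] $T\in\Pi(\cX)$;
\item[(ii)] $d\in\Pi(\cX)$;
\item[(iii)] $\cG$ has a $d$-certificate.
\end{itemize}
In particular, $\cX$ is a PFT iff $N(\cG)\in\Pi(\cX)$.
\end{theorem}

This may be compared with \cite[Proposition~III.4]{MKz}, where $T$ is replaced by $\gcd(n,T)$ for the purpose of counting sequences of period $n$. Here the whole shift is preserved, but the forbidden words may have to change. The theorem accounts for every restriction on the set $\Pi(\cX)$, as we now show.

\begin{corollary}\label{sets}
A set $P\subseteq\N$ is the set of periods of a PFT iff $P=d_1\N\cup\cdots\cup d_k\N$ for some $k\ge1$ and $d_1,\ldots,d_k\in\N$. The PFT can be chosen irreducible.
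\end{corollary}
\begin{pf}
Necessity follows from Theorem~\ref{criterion}. Given such a $P$, let $N=\operatorname{lcm}(d_1,\ldots,d_k)$, and let $D$ be the set of divisors of $N$ that are not in $P$. Start with a cycle on states $v_0,\ldots,v_{N-1}$, the edge leaving $v_i$ being labeled by a letter $a_i$. For each $m\in D$, take a word $b_m$ of $N$ new, distinct letters. Attach one cycle labeled $b_m$ at $v_0$, and another at $v_m$. The resulting graph is irreducible with period $N$. Its states have classes in $\Z_N$ that increase by one along edges, with $v_i$ in class $i$. Let $\cX$ be the shift it presents. As $T\in P$ iff $\gcd(T,N)\in P$, it is enough to consider divisors $d$ of $N$.

If $d\in P$, then $d$ divides no member of $D$. Hence an edge is determined by its label and the class modulo $d$ of its initial state. Let $\cF^{(i)}$ contain the two-letter words that label no path starting in a class congruent to $i$ modulo $d$. Then $\cX=\cX_{\{\cF,d\}}$.

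Now suppose that some $d\in D$ is a period. By Lemma~\ref{anchor}, there is a $j$ for which $(v_0,j)$, $(v_{N-1},j-1)$ and $(v_d,j)$ are anchors. So $a_{N-1}b_d^\ell$ is legal at $j-1$, and $b_d^\ell a_d$ is legal at $j$. Gluing gives $a_{N-1}b_d^\ell a_d\in\cB(\cX)$. But a path labeled $a_{N-1}b_d^\ell$ ends at $v_0$, whereas $a_d$ can be read only from $v_d\ne v_0$.
\end{pf}

Landau's function $g(r)$ is the largest least common multiple of positive integers whose sum is at most $r$.

\begin{corollary}
Among PFT's having a presentation with at most $r$ states, the largest possible value of $\min\Pi(\cX)$ is $g(r)$.
\end{corollary}
\begin{pf}
The period of a component is at most its size, so $N\le g(r)$. This gives the upper bound.

Let $\cX_n$ be the binary PFT in which the letter $1$ is forbidden at positions divisible by $n$. It is presented by a cycle on $v_0,\ldots,v_{n-1}$ labeled by $0$'s, with a parallel edge labeled $1$ leaving each state except $v_0$. Suppose that a proper divisor $d$ of $n$ is a period. Then $(v_0,j)$ and $(v_d,j)$ are anchors for some $j$. With $u=01^{n-1}$, both $u0^\ell$ and $0^{\ell n-d}u$ are legal at $j$. Gluing gives $u0^{\ell n-d}u\in\cB(\cX_n)$. This is impossible, since that word has a $1$ in every residue class modulo $n$. By Theorem~\ref{criterion}, $\Pi(\cX_n)=n\N$.

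For a union of shifts over disjoint alphabets, the set of periods is the intersection of the sets of periods of the pieces. Indeed, we can combine descriptions by forbidding mixed two-letter words, and restrict a description by forbidding letters. Such a union of copies of $\cX_{n_1},\cX_{n_2},\ldots$ therefore attains $g(r)$ for suitable $n_i$.
\end{pf}

\section{The Complexity of Finding a Period}\label{complexity}

In this section, the alphabet is part of the input. A description is input by listing $\cF^{(0)},\ldots,\cF^{(T-1)}$, which need not be in the standard form of \cite{MKz}. Hardness refers to polynomial-time many-one reductions. We begin with the upper bounds.

\begin{proposition}\label{upper}
Given $\cG$ and a divisor $d$ of $N(\cG)$, the statement $d\in\Pi(\cX)$ can be verified in nondeterministic exponential time. It can be decided in space polynomial in $2^d$ and the size of $\cG$.
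\end{proposition}
\begin{pf}
Since $d\le2^r$, a $d$-certificate has $2^{O(r^2)}$ bits. In (C1) and (C2), a word $w$ matters only through the pair $([w],|w|\bmod d)$. The pairs that occur can be listed in exponential time by appending letters, and there are then $2^{O(r^3)}$ cases to check. This proves the first statement.

For the second, suppose that $d\in\Pi(\cX)$, and take the certificate of Proposition~\ref{necessary} with $T=d$. We compress it. For fixed $e$, gluing shows that $F(Qu\hat e)$ is determined by the set of $j\in\Z_d$ such that $u\hat e$ is legal at $j-|u|$. So there is a list $\cU(e,i)\subseteq\Lambda(e,i)$, of at most $2^d$ sets of the form $Qu\hat e$, such that $U\in\Lambda(e,i)$ iff $F(V)\subseteq F(U)$ for some $V\in\cU(e,i)$.

For each $(q,i)\in A$, choose $f\in E$ with $f_{qq}=1$, and put $\cU_{q,i}=\cU(f,i)$. We claim that whenever $e_{qq}=1$,
\begin{equation}\label{compress}
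U\in\Lambda(e,i)\iff\exists V\in\cU_{q,i}:\ F(Ve)\subseteq F(U).
\end{equation}
If $V\in\cU_{q,i}$, then $Ve=Vfe\in\Lambda(e,i)$ by (C1) with $w$ empty. This gives one implication. For the other, let $u$ witness $U\in\Lambda(e,i)$. The word $\hat e\hat f$ is legal at $i$, so $u\hat e\hat f$ is legal at $i-|u|$. Hence $F(V)\subseteq F(Qu\hat e\hat f)$ for some $V\in\cU_{q,i}$. By Lemma~\ref{delete},
$$F(Ve)\subseteq F(Qu\hat e\hat f\hat e)\subseteq F(Qu\hat e)\subseteq F(U),$$
which proves (\ref{compress}). A family $\Lambda(e,i)$ with no such $q$ is never used in satisfying (C1) or (C2), and may be made empty.

The algorithm guesses $A$ and the lists $\cU_{q,i}$. It defines $\Lambda(e,i)$ to consist of the non-empty $U$ that satisfy the right side of (\ref{compress}) for some $q$ with $(q,i)\in A$ and $e_{qq}=1$. It then checks (C1) and (C2) by enumeration. Inclusion of follower sets, membership in $E$, and the occurrence of a pair $([w],|w|\bmod d)$ can all be tested in polynomial space, by guessing a word one letter at a time. Savitch's theorem removes the nondeterminism.
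\end{pf}

For the lower bounds, we encode a covering problem in the set of periods. For a binary relation $H$, let $\rc(H)$ be the least number of \emph{rectangles} $U\times V$ whose union is $H$. This is also called the biclique cover number. A \emph{box} is a subset of $\{0,1\}^m\times\{0,1\}^m$ obtained by fixing some of the $2m$ coordinates. Every box is a rectangle.

Let $H\subseteq\{0,1\}^m\times\{0,1\}^m$ be non-empty, and let $p\ge1$. We use distinct letters $a,c,b_1,\ldots,b_p$, together with letters $(t,\varepsilon)$ and $(t,\varepsilon)'$ for $1\le t\le m$ and $\varepsilon\in\{0,1\}$. Put $b=b_1\ldots b_p$ and
$$\bar u=(1,u_1)\ldots(m,u_m),\qquad\tilde v=(1,v_1)'\ldots(m,v_m)'.$$
Let $\cX(H,p)$ be the smallest shift containing
\begin{equation}\label{points}
a^\infty\,\bar u\,b^n\,\tilde v\,c^\infty\qquad((u,v)\in H,\ n\ge0).
\end{equation}
Up to shifting, its other points are $a^\infty$, $b^\infty$, $c^\infty$, and the sequences $a^\infty\bar ub^\infty$ and $b^\infty\tilde vc^\infty$ for $(u,v)\in H$. In particular, it is countable.

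If $H$ is a box, then $\cX(H,p)$ has a presentation with distinct edge labels. It consists of a line of $2m$ steps, each with one or two parallel edges, with loops labeled $a$ and $c$ at the ends and a cycle labeled $b$ in the middle. If $H$ is a union of boxes, the disjoint union of these graphs is a deterministic presentation of $\cX(H,p)$, and it has $N=p$.

\begin{lemma}\label{encode}
We have $T\in\Pi(\cX(H,p))$ iff $\gcd(T,p)\ge\rc(H)$. If $H$ is given as a union of at most $p$ boxes, then a description with period $p$ and forbidden words of length at most $2$ can be computed in time polynomial in $m$ and $p$.
\end{lemma}
\begin{pf}
Every $H$ is a union of boxes, so by Theorem~\ref{criterion} we may assume that $T$ divides $p$. Given a description with period $T$, define, for $i\in\Z_T$,
\begin{align*}
U_i&=\{u:\bar ub^\ell\text{ is legal at }i-m\},\\
V_i&=\{v:b^\ell\tilde v\text{ is legal at }i\}.
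\end{align*}
By gluing, $(u,v)\in U_i\times V_i$ iff $\bar ub^\ell\tilde v$ is legal at $i-m$. These $T$ rectangles therefore have union $H$.

Conversely, write $H=\bigcup_{i\in\Z_T}U_i\times V_i$ with non-empty rectangles, repeating some if necessary. Let $\cX_*$ be the shift $\cX(H_*,p)$ for the full box $H_*$. It is an SFT defined by two-letter words, and we forbid those words everywhere. In addition, forbid $\bar u$ at positions congruent to $i-m$ when $u\notin U_i$, and forbid $\tilde v$ at positions congruent to $i$ when $v\notin V_i$.

Since $T$ divides $|b|$, the point $a^\infty\bar ub^n\tilde vc^\infty$ of $\cX_*$ has a permitted shift iff $(u,v)\in U_i\times V_i$ for some $i$. Likewise, $a^\infty\bar ub^\infty$ has one iff $u$ lies in some $U_i$, and $b^\infty\tilde vc^\infty$ has one iff $v$ lies in some $V_i$. The periodic points are all permitted. So the list describes $\cX(H,p)$.

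If the rectangles are boxes, the additional words can be replaced by single letters. Forbid $(t,\varepsilon)$ at positions congruent to $i-m+t-1$ whenever $U_i$ fixes coordinate $t$ to be $1-\varepsilon$. Forbid $(t,\varepsilon)'$ at positions congruent to $i+t-1$ whenever $V_i$ does so.
\end{pf}

The next lemma is a succinct form of Orlin's theorem \cite{Orl} that computing $\rc(H)$ is NP-hard. Forcing rectangles by means of private pairs is his idea. Covering an inequality relation with logarithmically many bicliques is a device used in \cite{CPP,CIK}.

\begin{lemma}\label{boxes}
Given a list of $2k$ boxes with union $H$, it is NEXPTIME-hard to decide whether $\rc(H)\le k$. Repetitions are allowed in the list.
\end{lemma}
\begin{pf}
Papadimitriou and Yannakakis \cite{PY} showed that $3$-colorability is NEXPTIME-complete for graphs on $2^n$ vertices whose adjacency relation is given by a Boolean circuit. Let $\Gamma_0$ be such a graph, without loops, on the vertex set $\Z_{2^n}$.

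\emph{Step 1.} Let $Z$ consist of vertices $\alpha_{xy},\beta_{xy},\gamma_{xy}$ for $x,y\in\Z_{2^n}$. Define maps $\phi_1,\phi_2:Z\to Z$ by
\begin{gather*}
\phi_1:\ \alpha_{xy}\mapsto\beta_{xy}\mapsto\gamma_{xy}\mapsto\alpha_{xy},\\
\phi_2(\beta_{xy})=\phi_2(\gamma_{xy})=\alpha_{x,y+1}.
\end{gather*}
Put $\phi_2(\alpha_{xy})=\alpha_{yx}$ if $x$ and $y$ are adjacent in $\Gamma_0$, and $\phi_2(\alpha_{xy})=\beta_{xy}$ otherwise. Neither map has a fixed point. Let $\Gamma$ be the graph joining each $z$ to $\phi_1(z)$ and $\phi_2(z)$. In a $3$-coloring of $\Gamma$, the two triangles on the edge $\beta_{xy}\gamma_{xy}$ force $\alpha_{xy}$ and $\alpha_{x,y+1}$ to have the same color. It follows that $\Gamma$ is $3$-colorable iff $\Gamma_0$ is.

\emph{Step 2.} Regard $Z$ as a subset of $\{0,1\}^h$, where $h=2n+2$, and let $\phi_0$ be the identity. For $I\subseteq\{0,1,2\}$ and a tuple $\tau=(i_s,\varepsilon_s)_{s\in I}$ of coordinates and bits, put
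\begin{align*}
U_\tau&=\{z\in Z:\phi_s(z)_{i_s}=\varepsilon_s\text{ for all }s\in I\},\\
V_\tau&=\{z'\in Z:z'_{i_s}\ne\varepsilon_s\text{ for all }s\in I\}.
\end{align*}
For fixed $I$, the rectangles $U_\tau\times V_\tau$ cover exactly the pairs $(z,z')$ with $z'\ne\phi_s(z)$ for all $s\in I$. Let $J$ and $J'$ be the sets of tuples for $I=\{0,1,2\}$ and $I=\{1,2\}$, respectively. Both have polynomial size. For $\tau\in J$, let $R_\tau=(U_\tau\cup\{\tau\})\times(V_\tau\cup\{\tau\})$. Define a relation on $Z\cup J$ by
$$H_1=\bigcup_{\tau\in J}R_\tau\ \cup\ \bigcup_{\tau\in J'}U_\tau\times V_\tau.$$
It contains the diagonal, and the $R_\tau$ cover all of it except the pairs $(z,z)$ with $z\in Z$. We claim that
$$\rc(H_1)=|J|+\chi(\Gamma),$$
where $\chi$ is the chromatic number. The $R_\tau$, together with $C\times C$ for each color class $C$, give a cover of this size. Conversely, a rectangle in $H_1$ that contains $(\tau,\tau)$ lies inside $R_\tau$. It contains no other diagonal pair, because $U_\tau\cap V_\tau=\emptyset$. A rectangle that contains $(z,z)$ and $(z',z')$ also contains $(z,z')$ and $(z',z)$, so $z$ and $z'$ are not adjacent. This proves the claim.

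\emph{Step 3.} Name the elements of $Z\cup J$ by bit strings of a common length. Build a circuit of fan-in two and polynomial size with the following outputs. One output tests whether the input is a name. The others test membership in each side of each rectangle in the definition of $H_1$. Let $m$ count the gates, including the inputs.

Call $u\in\{0,1\}^m$ \emph{proper} if it lists the values of the gates on some name. Proper strings correspond bijectively to $Z\cup J$. A string is improper iff some gate disagrees with its inputs or the name test is $0$. So the pairs having an improper member form a union of $O(m)$ boxes. For each rectangle defining $H_1$, add the box in which $u$ has a $1$ at the output for the left side and $v$ has a $1$ at the output for the right side. Let $H_2$ be the union of all these boxes.

On proper strings, $H_2$ agrees with $H_1$, so $\rc(H_2)\ge\rc(H_1)$. Adding all improper strings to both sides of every rectangle turns a cover of $H_1$ into a cover of $H_2$, since $H_1$ contains the diagonal. Thus $\rc(H_2)=\rc(H_1)$.

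\emph{Step 4.} Let $\mu$ be the number of boxes used for $H_2$. Append to both strings a binary tag long enough to represent $0,\ldots,\mu$. Require both tags to be $0$ in the old boxes. For $1\le i\le\mu$, add the box in which both tags equal $i$. The union $H$ of these $2\mu$ boxes has $\rc(H)=|J|+\chi(\Gamma)+\mu$. Take $k=|J|+3+\mu$, and repeat boxes until there are $2k$.
\end{pf}

These results combine to settle the questions raised in the introduction.

\begin{theorem}\label{main}
Let the alphabet be part of the input.

(a) Deciding whether a labeled graph presents a PFT is NEXPTIME-complete. This remains true for deterministic presentations of countable shifts.

(b) Given $(\cF,T)$, deciding whether $\cX_{\{\cF,T\}}$ has a period smaller than $T$ is NEXPTIME-complete. This remains true when all forbidden words have length at most $2$.

(c) For such lists and each fixed $0<\eta<1/2$, it is NEXPTIME-hard to distinguish least period at most $T^\eta$ from least period at least $T^{1-\eta}$.

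(d) For each fixed $T\ge1$, deciding whether a labeled graph presents a PFT with period $T$ is PSPACE-complete. This remains true for deterministic presentations.
\end{theorem}
\begin{pf}
The upper bounds in (a) and (d) follow from Theorem~\ref{criterion} and Proposition~\ref{upper}.

For the upper bound in (b), we first need a presentation of polynomial size; compare \cite{BCF}. Take states $(u,i)$, where $i\in\Z_T$ and $u$ is empty or a prefix of a forbidden word. A letter $a$ leads from $(u,i)$ to $(u',i+1)$, where $u'$ is the longest suffix of $ua$ of this kind. Omit this edge if $ua$ has a suffix $f\in\cF^{((i+1-|f|)\bmod T)}$, and discard states on no bi-infinite path. Now guess a divisor $d<T$ of $N$ and apply Proposition~\ref{upper}.

For hardness in (a)--(c), take $H$ and $k$ from Lemma~\ref{boxes} and apply Lemma~\ref{encode}. The shift $\cX(H,k)$ is a PFT iff $\rc(H)\le k$, which proves (a).

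The shift $\cX(H,2k)$ has a description with period $2k$, computable in polynomial time, whose words have length at most $2$. Every $T'<2k$ has $\gcd(T',2k)\le k$, with equality for $T'=k$. So a smaller period exists iff $\rc(H)\le k$, which proves (b).

For (c), find a prime $P\ge k^{1/\eta}$ of polynomial magnitude, and describe $\cX(H,T)$ with period $T=kP$. If $\rc(H)\le k$, the least period is at most $k\le T^\eta$. Otherwise, every period $T'$ satisfies $\gcd(T',kP)>k$, and so is divisible by $P\ge T^{1-\eta}$.

For hardness in (d), we use the result of \cite{CF} that deciding whether a deterministic presentation $\cG$ presents an SFT is PSPACE-complete. Beside each edge of $\cG$, labeled $a$ say, add a path of length two through a new state. Label it $a'a''$, where $a'$ and $a''$ are new letters associated with $a$. The new graph is deterministic and has $N=1$. By Theorem~\ref{criterion}, its shift $\cX'$ has period $T$ iff it is an SFT.

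If $\cX'$ is an SFT, then so is the original shift $\cX$, which is obtained by forbidding the new letters. Conversely, suppose that $\cX$ is an SFT. Then $\cX'$ is defined by requiring the new letters to occur in pairs $a'a''$, and by forbidding each word obtained from a forbidden word of $\cX$ by zero or more replacements $a\mapsto a'a''$. So $\cX'$ is an SFT.
\end{pf}

The obstruction to lowering the period in Theorem~\ref{main} is invisible to the zeta function. The shift $\cX(H,p)$ has only the three periodic orbits of $a^\infty$, $b^\infty$ and $c^\infty$, so for every non-empty $H$,
$$\zeta_{\cX(H,p)}(t)=\frac{1}{(1-t)^2(1-t^p)}.$$
Yet its least period is the least divisor of $p$ that is at least $\rc(H)$, and it is not a PFT at all when $\rc(H)>p$.

\end{document}
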